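# Second-Order Min-Max Optimization with Optimal Dependence on the Primal and Dual Radii

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the deterministic oracle complexity of unconstrained convex-concave min-max optimization with a $\rho$-Lipschitz Hessian, when the primal and dual distances to a saddle point have separate known bounds $R_x$ and $R_y$. Let $R=\max\{R_x,R_y\}$. Given exact gradients, and Hessians with operator-norm error at most $\delta$, our method finds an $\epsilon$-saddle point with

$$
O\Big(1+\big(\tfrac{\rho R^3}{\epsilon}\big)^{2/7}+\big(\tfrac{\rho RR_xR_y}{\epsilon}\big)^{2/5}+\big(\tfrac{\delta R^2}{\epsilon}\big)^{1/2}+\tfrac{\delta R_xR_y}{\epsilon}\Big)
$$

oracle calls and linear systems. For exact Hessians, this improves the recent $O((\rho R^3/\epsilon)^{2/5})$ bound by a factor polynomial in the ratio of the radii, down to the optimal rate of convex minimization. We prove that in high dimension every term is necessary for deterministic algorithms, and that the two terms in $\rho$ are necessary for randomized algorithms as well. Finally, if Hessians are exact and their mixed block is $\gamma$-Lipschitz, we replace $\rho$ by $\rho^{5/7}\gamma^{2/7}$ in the term with exponent $2/5$. This gives the optimal rate $O(\epsilon^{-2/7})$ under bilinear coupling.

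## 1 Introduction

Let $f:\mathbb R^{d_x}\times\mathbb R^{d_y}\to\mathbb R$ be convex in $x$ and concave in $y$, with a $\rho$-Lipschitz Hessian. We seek a saddle point $(x^*,y^*)$ of

$$
\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}}f(x,y),\tag{1.1}
$$

starting from a point with $\|x_0-x^*\|\le R_x$ and $\|y_0-y^*\|\le R_y$. We write $R=\max\{R_x,R_y\}$. The two radii can be very different, as when $y$ is a small adversarial perturbation and $x$ is a model.

For first-order methods, the effect of such asymmetry is well understood. The extragradient method has rate $O(\epsilon^{-1})$ [Nemirovski, 2004], which is optimal in $\epsilon$ [Ouyang and Xu, 2021]. Accelerated proximal schemes improve the dependence on the parameters of the two blocks [Lin et al., 2020, Kovalev and Gasnikov, 2022b] and exploit weak coupling between them [Wang and Li, 2020].

For second-order methods, put $Q=\rho R^3/\epsilon$. Convex minimization has complexity $\Theta(Q^{2/7})$ [Monteiro and Svaiter, 2013, Arjevani et al., 2019, Kovalev and Gasnikov, 2022a, Carmon et al., 2022]. For Eq. (1.1), building on Monteiro and Svaiter [2012], Lin et al. [2022, Theorems 3.1 and 4.1] gave explicit Newton-type methods with complexity $O(Q^{2/3})$, allowing Hessian errors that shrink with the gradient.

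That exponent is optimal only for a restricted class of algorithms. On compact domains with diameters $R_x,R_y$, Chen et al. [2025] obtained $\tilde O((\rho/\epsilon)^{4/7}(R_xR_y)^{6/7})$ for small $\epsilon$. After further progress by Chen et al. [2026b], H. Zhang et al. [2026] reached $\tilde O(Q^{2/5})$ and X. Zhang et al. [2026] reached $O(Q^{2/5})$, both for monotone variational inequalities on compact sets. Lower bounds of order $Q^{2/5}$ are due to Chen et al. [2026a] and, for arbitrary algorithms, Li et al. [2026].

Two issues remain. First, the bound $Q^{2/5}$ sees only the larger radius, so it cannot be tight as $R_y\to0$. Second, it requires exact Hessians. For a fixed Hessian error $\delta$, Agafonov et al. [2024] obtained $O(Q^{2/3}+\delta R^2/\epsilon)$, while Chen et al. [2026c] treated convex minimization. This leads us to ask:

> **What is the optimal complexity of second-order min-max optimization as a joint function of the two radii, the accuracy and the Hessian error?**

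For known radii, deterministic algorithms and high dimension, we show that the answer is $\Theta(\mathcal N)$, where

$$
\mathcal N=1+\Big(\frac{\rho R^3}{\epsilon}\Big)^{2/7}+\Big(\frac{\rho RR_xR_y}{\epsilon}\Big)^{2/5}+\Big(\frac{\delta R^2}{\epsilon}\Big)^{1/2}+\frac{\delta R_xR_y}{\epsilon}.\tag{1.2}
$$

If $\delta=0$ and $t\ge1$ is the ratio of the radii, this is $1+Q^{2/7}+(Q/t)^{2/5}$. For example, at $t=Q^{2/7}$ our bound is $O(Q^{2/7})$, whereas those of X. Zhang et al. [2026] and Chen et al. [2025] are $O(Q^{2/5})$ and $\tilde O(Q^{16/49})$. With exact Hessians, we obtain a further improvement when the mixed Hessian block varies slowly. This improvement applies even to equal radii.

Our approach joins two lines of work. The outer loop is an accelerated proximal point method in the block with the larger radius [Güler, 1992, Monteiro and Svaiter, 2013], with inner costs amortized as in Kovalev and Gasnikov [2022a]. The inner loop adapts the extrapolated warm starts of H. Zhang et al. [2026] and X. Zhang et al. [2026]. Nested methods ordinarily pay for a fresh maximization in every outer iteration. The key to avoiding this cost is that the outer Lyapunov function also bounds the movement of the dual iterates, with the same weights as the primal movement.

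**Notation and Organization.** We write $z=(x,y)$ and use Euclidean and spectral norms. The symbols $O(\cdot)$ and $\Theta(\cdot)$ hide only absolute constants, and $\tilde O(\cdot)$ also hides logarithms. Section 2 gives the setup. Section 3 analyzes a conceptual algorithm, and Section 4 implements it and proves the upper bounds. Section 5 proves the lower bounds.

## 2 Preliminaries

We impose the following conditions. The constants $\rho,\delta\ge0$ and $R_x,R_y>0$ are known to the algorithm.

**Assumption 2.1** *The function $f$ is convex-concave and has a saddle point $z^*$ with $\|x_0-x^*\|\le R_x$ and $\|y_0-y^*\|\le R_y$.*

**Assumption 2.2** *The function $f$ is twice differentiable and $\|\nabla^2f(z)-\nabla^2f(z')\|\le\rho\|z-z'\|$ for all $z,z'$.*

**Assumption 2.3** *An oracle call at $z$ returns $\nabla f(z)$ and a matrix within $\delta$ of $\nabla^2f(z)$.*

The *cost* of a method is its number of oracle calls plus the number of linear systems of size $d_x+d_y$ that it solves. Replacing $f$ by $-f$ and exchanging the blocks if necessary, we assume from now on that $R=R_x\ge R_y$.

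**Definition 2.4** *A point $\hat z$ is an $\epsilon$-saddle point if*

$$
\max_{\|y-y_0\|\le R_y}f(\hat x,y)-\min_{\|x-x_0\|\le R_x}f(x,\hat y)\le\epsilon .
$$

This implies $\mathrm{GAP}(\hat z):=f(\hat x,y^*)-f(x^*,\hat y)\le\epsilon$, which is the criterion of Lin et al. [2022]. Our upper bounds use the stronger criterion and our lower bounds use the weaker one.

**Definition 2.5** *An operator $H$ is $(m,\rho)$-regular if it is $m$-strongly monotone, with $m>0$, and its Jacobian $DH$ is $\rho$-Lipschitz.*

The operator $F=(\nabla_xf,-\nabla_yf)$ is monotone with a $\rho$-Lipschitz Jacobian. Hence $H=F+mI+\text{const}$ is $(m,\rho)$-regular, and one oracle call gives $H(z)$ and a matrix $J$ with $\|J-DH(z)\|\le\delta$.

**Lemma 2.6** *Let $H$ be $(m,\rho)$-regular, let $\|J-DH(z)\|\le\delta$, and fix a point $p$.*

*(a) $H$ has a unique zero $z^\circ$, and $m\|z-z'\|\le\|H(z)-H(z')\|$ for all $z,z'$.*

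*(b) $\|H(z+d)-H(z)-Jd\|\le(\delta+\frac\rho2\|d\|)\|d\|$. If $\delta<m$, then $\|J^{-1}\|\le1/(m-\delta)$.*

*(c) Let $z^\ell$ be the zero of $H+\ell(\cdot-p)$. For $\ell>\ell'\ge0$, we have $\|z^\ell-p\|^2+\|z^\ell-z^{\ell'}\|^2\le\|z^{\ell'}-p\|^2$.*

*(d) If $\|H(z)\|\le\frac m8\|z-p\|$, then $\frac78\|z-p\|\le\|z^\circ-p\|\le\frac98\|z-p\|$.*

*Proof.* Parts (a) and (b) are standard, and (d) follows from (a). For (c), put $u=z^\ell-p$ and $u'=z^{\ell'}-p$. Monotonicity gives $\langle\ell'u'-\ell u,u-u'\rangle\ge0$, so $(\ell-\ell')\langle u,u-u'\rangle\le-\ell'\|u-u'\|^2\le0$. Now expand $\|u'\|^2=\|u-(u-u')\|^2$. □

## 3 Conceptual Algorithm and Convergence Analysis

We first assume access to a solver for regularized subproblems. We bound both the final gap and the distance that this solver must travel.

### 3.1 Algorithmic scheme

**Algorithm 1** Radius-MinMax$(z_0,R_x,R_y,\epsilon,K)$

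**Initialization:** set $\mu=2\epsilon K^2/(5R^2)$, $v_0=x_0$, $A_k=k(k+1)/(4\mu)$ and $a_k=A_k-A_{k-1}=k/(2\mu)$.

**For** $k=1,\dots,K$:

- **STEP 1:** Set $\tilde x_k=(A_{k-1}x_{k-1}+a_kv_{k-1})/A_k$, $\;p_k=(\tilde x_k,y_{k-1})$ and $G_k(z)=F(z)+\mu\big(z-(\tilde x_k,y_0)\big)$.
- **STEP 2:** Find $z_k=(x_k,y_k)$ with $\|G_k(z_k)\|\le\frac\mu8\|z_k-p_k\|$.
- **STEP 3:** Set $v_k=v_{k-1}-a_k\nabla_xf(z_k)$.

**Output:** $(x_K,\bar y_K)$, where $\bar y_k=A_k^{-1}\sum_{j\le k}a_jy_j$.

Step 2 is a relative error criterion in the spirit of Solodov and Svaiter [1999]. The dual regularizer stays centered at $y_0$, but the warm start $p_k$ uses the latest dual iterate. We denote by $r_k$ the distance from $p_k$ to the zero of $G_k$.

### 3.2 Convergence analysis

**Theorem 3.1** *Suppose that Assumptions 2.1 and 2.2 hold and that $K$ is an integer with $1\le K\le R_x/R_y$. Then Algorithm 1 returns an $\epsilon$-saddle point, its iterates satisfy $\|z_k-z^*\|\le10R$, and*

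$$
\sum_{k=1}^K\Big(\frac{r_k}\mu\Big)^q=O\Big(K\Big(\frac{R^3}{\epsilon K^{7/2}}\Big)^q\Big)\qquad\text{for }q\in\{\tfrac27,\tfrac25\}.\tag{3.1}
$$

**Remark 3.2** *Eq. (3.1) says that a typical warm start is at distance $O(R/K^{3/2})$ from its target in both blocks. For $K\approx R_x/R_y$, this is smaller than the dual radius by a factor of order $\sqrt K$.*

The proof rests on the following descent inequality, in which $s_k=\|z_k-p_k\|$.

**Lemma 3.3** *For all $1\le k\le K$ and all $(u,w)$,*

$$
\begin{aligned}
&A_k\big(f(x_k,w)-f(u,\bar y_k)\big)+\tfrac{\mu A_k}4\|y_k-w\|^2+\tfrac12\|v_k-u\|^2+\tfrac\mu{16}\sum_{j\le k}A_js_j^2\\
&\qquad\le\tfrac12\|x_0-u\|^2+\tfrac{\mu A_k}2\|y_0-w\|^2 .
\end{aligned}
$$

*Proof.* Put $f_\mu(x,y)=f(x,y)-\frac\mu2\|y-y_0\|^2$ and $U_k=f_\mu(z_k)+\frac1\mu\|\nabla_yf_\mu(z_k)\|^2$. Strong concavity and Young's inequality give

$$
f_\mu(x_k,y)\le U_k-\tfrac\mu4\|y-y_k\|^2\quad\text{for all }y.\tag{3.2}
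$$

Let $\xi=\nabla_xf(z_k)$. Apply convexity of $f_\mu(\cdot,y_k)$ at $x_{k-1}$ and at $u$, with weights $A_{k-1}$ and $a_k$:

$$
A_kf_\mu(z_k)\le A_{k-1}f_\mu(x_{k-1},y_k)+a_kf_\mu(u,y_k)+A_k\langle\xi,x_k-\tilde x_k\rangle+a_k\langle\xi,v_{k-1}-u\rangle .
$$

The first two terms on the right sum to at most

$$
A_{k-1}U_{k-1}+a_kf(u,y_k)-\tfrac{\mu A_k}{12}\|y_k-y_{k-1}\|^2 .
$$

For $k\ge2$, this follows from Eq. (3.2) and $A_{k-1}\ge A_k/3$. For $k=1$, it follows from $A_0=0$, $a_1=A_1$ and the definition of $f_\mu$.

By Step 3 and $a_k^2\le A_k/\mu$, the last two terms sum to at most

$$
\tfrac12\|v_{k-1}-u\|^2-\tfrac12\|v_k-u\|^2+\tfrac{A_k}{2\mu}\|\xi+\mu(x_k-\tilde x_k)\|^2-\tfrac{\mu A_k}2\|x_k-\tilde x_k\|^2 .
$$

The two blocks of $G_k(z_k)$ are $\xi+\mu(x_k-\tilde x_k)$ and $-\nabla_yf_\mu(z_k)$. Therefore

$$
A_kU_k-A_{k-1}U_{k-1}-a_kf(u,y_k)+\tfrac12\|v_k-u\|^2-\tfrac12\|v_{k-1}-u\|^2\le\tfrac{A_k}\mu\|G_k(z_k)\|^2-\tfrac{\mu A_k}{12}s_k^2 .
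$$

By Step 2, the right side is at most $-\mu A_ks_k^2/16$. Sum over the iterations, use concavity of $f(u,\cdot)$, and apply Eq. (3.2) with $y=w$. □

**Proof of Theorem 3.1.** For $(u,w)$ in the two balls of Definition 2.4, Lemma 3.3 gives

$$
f(x_K,w)-f(u,\bar y_K)\le\frac{2\mu R_x^2}{K^2}+\frac{\mu R_y^2}2\le\frac{4\epsilon}5+\frac\epsilon5=\epsilon .
$$

Next take $(u,w)=z^*$. The first term in Lemma 3.3 is then nonnegative, and the right side is at most $\frac34R^2$. Hence

$$
\sum_{k\le K}k^2s_k^2\le48R^2,\qquad\|y_k-y^*\|\le\sqrt6R,\qquad\|v_k-x^*\|\le2R .
$$

In particular, $s_k\le7R/k$. Step 1 gives $A_k\|x_k-x^*\|\le A_{k-1}\|x_{k-1}-x^*\|+2Ra_k+A_ks_k$. Summing yields $\|x_k-x^*\|\le9R$, and so $\|z_k-z^*\|\le10R$.

Finally, $r_k\le\frac98s_k$ by Lemma 2.6(d). Since $2q/(2-q)<1$, Hölder's inequality gives

$$
\sum_kr_k^q\le\Big(\sum_kk^2r_k^2\Big)^{q/2}\Big(\sum_kk^{-2q/(2-q)}\Big)^{1-q/2}=O\big(R^qK^{1-3q/2}\big).
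$$

Substituting the value of $\mu$ proves Eq. (3.1). □

## 4 Inexact Algorithm and Convergence Analysis

We now implement Step 2 using only oracle calls and linear systems, without knowing $r_k$.

### 4.1 Algorithmic scheme

A *halving routine* takes an $(m,\rho)$-regular operator $H$ and a point with residual $g=\|H(z)\|$. It returns a point with residual at most $g/2$, doing nothing if $g=0$. Throughout, we write $\kappa=g/m^2$.

The basic example is **Newton-Halve**, which requires $m\ge4\delta$. It fixes $\tau=1/\max\{1,3\rho\kappa\}$ and performs $\lceil3/\tau\rceil$ damped steps $z\leftarrow z-\tau J^{-1}H(z)$, where $J$ is the Jacobian estimate at the current point.

Algorithm 2 turns a halving routine into a subproblem solver. It follows a regularization path, as does the anchored method of Chen et al. [2026b].

**Algorithm 2** Continuation$(G,\mu,p,\mathsf{Halve})$

**Input:** a $(\mu,\rho)$-regular operator $G$ and a point $p$. Write $H_m=G+(m-\mu)(\cdot-p)$.

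- **STEP 1:** Obtain $G(p)$ and a Jacobian estimate $J$ at $p$. For $m=\mu,2\mu,4\mu,\dots$, skipping values below $8\delta$, compute $d=-(J+(m-\mu)I)^{-1}G(p)$. Stop at the first $m$ with $\delta+\frac\rho2\|d\|\le\frac m8$, and set $z=p+d$.
- **STEP 2:** While $m>\mu$, replace $m$ by $m/2$ and update $z$ by four applications of $\mathsf{Halve}$ to $H_m$.

**Output:** $z$.

Algorithm 3 turns a halving routine into a faster one. Its predictor $\hat p_j$ is that of X. Zhang et al. [2026], here combined with relative errors.

**Algorithm 3** Fast-Halve$(H,m,z;T,\mathsf{Halve})$

**Initialization:** set $w_0=z$ and $\lambda=mT$.

**For** $j=0,\dots,2T-1$:

- **STEP 1:** Set $\hat p_j=w_j-H(w_j)/\lambda$ and $H^j=H+\lambda(\cdot-w_j)$.
- **STEP 2:** Set $w_{j+1}=\text{Continuation}(H^j,m+\lambda,\hat p_j,\mathsf{Halve})$.

**Output:** $w_{2T}$.

The complete method is Algorithm 1 with

$$
K=\big\lfloor\min\{R_x/R_y,K_0\}\big\rfloor,\qquad K_0=1+(\rho R^3/\epsilon)^{2/7}+(\delta R^2/\epsilon)^{1/2},\tag{4.1}
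$$

and $z_k=\text{Continuation}(G_k,\mu,p_k,\text{Fast-Halve})$. Each call of Fast-Halve uses Newton-Halve and $T=\lceil\max\{1,4\delta/m,(\rho\kappa)^{2/5}\}\rceil$.

### 4.2 Convergence analysis

**Theorem 4.1** *Under Assumptions 2.1–2.3, for every $\epsilon>0$, the method above returns an $\epsilon$-saddle point at cost $O(\mathcal N)$, where $\mathcal N$ is defined in Eq. (1.2).*

**Remark 4.2** *For fixed $\rho$ and radii, a constant Hessian error $\delta=O(\epsilon^{3/5})$ preserves the rate $O(\epsilon^{-2/5})$. Compared with Lin et al. [2022], we require bounds on the radii, and we measure the Hessian error in operator norm rather than along the step.*

We analyze the three routines in turn.

**Lemma 4.3** *If $m\ge4\delta$, then Newton-Halve is a halving routine with cost $O(1+\rho\kappa)$.*

*Proof.* Consider a step $d$ from a point with residual $g'\le g$. By Lemma 2.6(b), $\|d\|\le4\tau g'/(3m)$, and the new residual is at most

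$$
\Big(1-\tau+\frac\tau3+\frac89\tau^2\frac{\rho g'}{m^2}\Big)g'\le\Big(1-\frac\tau3\Big)g'.
$$

After $\lceil3/\tau\rceil$ steps, the residual is at most $g/e$. □

**Lemma 4.4** *Let $r$ be the distance from $p$ to the zero of $G$. Algorithm 2 returns $z$ with $\|G(z)\|\le\frac\mu8\|z-p\|$. Suppose that $\mathsf{Halve}$ costs $O(1+\delta/m+\sum_i(c_i\kappa)^{q_i})$ for a fixed finite list of exponents $q_i>0$. Then Algorithm 2 costs*

$$
O\Big(\log\big(2+\tfrac{\rho r}\mu\big)+\tfrac\delta\mu+\sum_i\big(\tfrac{c_ir}\mu\big)^{q_i}\Big).
$$

*Proof.* We first bound the length of Step 1. Let $p+d^\circ$ be the zero of $G$, and suppose that $m\ge8(\delta+2\rho r)$. By Lemma 2.6(b), $-G(p)=Jd^\circ+e$ with $\|e\|\le mr/8$. Thus

$$
(J+(m-\mu)I)(d-d^\circ)=e-(m-\mu)d^\circ .
$$

This gives $\|d-d^\circ\|\le9r/7$, so $\|d\|\le3r$ and the stopping test holds. Both steps therefore visit $O(\log(2+(\delta+\rho r)/\mu))$ values of $m$.

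We claim that after each value of $m$ is processed,

$$
\|H_m(z)\|\le\tfrac m8\|z-p\|.\tag{4.2}
$$

After Step 1, this follows from Lemma 2.6(b) and the stopping test. Let $b_m$ be the distance from $p$ to the zero of $H_m$. By Lemma 2.6(c), $b_{2m}\le b_m\le r$. If Eq. (4.2) holds for $2m$, then Lemma 2.6(d) gives

$$
\|H_m(z)\|\le\tfrac54m\|z-p\|\le\tfrac{10}7mb_m .
$$

Four halvings bring the residual below $mb_m/9$. The new point then satisfies $\|z-p\|\ge8b_m/9$ by Lemma 2.6(a), which proves Eq. (4.2) for $m$.

Every halving at level $m$ has $\kappa\le2r/m$. Summing its cost over $m=2^j\mu$ completes the proof. □

**Lemma 4.5** *For every integer $T\ge1$, Algorithm 3 is a halving routine. If $\hat r_j$ is the distance from $\hat p_j$ to the zero of $H^j$, then*

$$
\frac1{2T}\sum_{j=0}^{2T-1}\frac{\hat r_j}\lambda\le\frac\kappa{T^{5/2}}.\tag{4.3}
$$

*Proof.* Put $h_j=H(w_j)/\lambda$, $\;e=H^j(w_{j+1})/\lambda$ and $d_j=w_{j+1}-\hat p_j$. Then

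$$
w_{j+1}-w_j=e-h_{j+1},\qquad d_j=e-(h_{j+1}-h_j).
$$

Lemma 4.4 and $m+\lambda\le2\lambda$ give $\|e\|\le\|d_j\|/4$. Strong monotonicity of $H$ reads

$$
\langle h_{j+1}-h_j,e-h_{j+1}\rangle\ge\tfrac1T\|e-h_{j+1}\|^2 .
$$

Twice the left side equals $\|h_j\|^2-\|h_{j+1}\|^2-\|d_j\|^2+\|e\|^2$. Twice the right side is at least $\|h_{j+1}\|^2/T-2\|e\|^2$. Hence

$$
(1+\tfrac1T)\|h_{j+1}\|^2+\tfrac{13}{16}\|d_j\|^2\le\|h_j\|^2 .
$$

Since $(1+1/T)^{2T}\ge4$, the residual is halved. Summing the last display and using $\hat r_j\le\frac98\|d_j\|$ gives $\sum_j\hat r_j^2\le2g^2/\lambda^2$. Eq. (4.3) follows from the Cauchy–Schwarz inequality and $\lambda=mT$. □

**Proof of Theorem 4.1.** Inside Fast-Halve we have $\lambda\ge4\delta$. By Lemmas 4.3 and 4.4, its $j$-th iteration costs $O(1+\rho\hat r_j/\lambda)$. By Eq. (4.3), one call of Fast-Halve therefore costs

$$
O\big(T+\rho\kappa T^{-3/2}\big)=O\big(1+\delta/m+(\rho\kappa)^{2/5}\big).
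$$

Applying Lemma 4.4 again, the $k$-th iteration of Algorithm 1 costs $O(1+\delta/\mu+(\rho r_k/\mu)^{2/5})$. By Theorem 3.1, the output is an $\epsilon$-saddle point and the total cost is

$$
O\Big(K+\frac{\delta R^2}{\epsilon K}+\Big(\frac{\rho R^3}{\epsilon K}\Big)^{2/5}\Big).
$$

Eq. (4.1) gives $K\le K_0$ and $1/K\le2R_y/R_x+2/K_0$. Substituting these bounds yields $O(\mathcal N)$. □

### 4.3 Weakly coupled min-max optimization

We next exploit slow variation of the mixed Hessian block. Note that $\gamma=\rho$ is always admissible below, and that $\gamma=0$ for $f(x,y)=f_1(x)+x^\top Cy-f_2(y)$.

**Theorem 4.6** *Suppose that Assumptions 2.1–2.3 hold with $\delta=0$, and that $\nabla^2_{xy}f$ is $\gamma$-Lipschitz for a known $\gamma\in[0,\rho]$. Then an $\epsilon$-saddle point can be found deterministically at cost*

$$
O\Big(1+\Big(\frac{\rho R^3}\epsilon\Big)^{2/7}+\Big(\frac{\rho^{5/7}\gamma^{2/7}RR_xR_y}\epsilon\Big)^{2/5}\Big).
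$$

We will replace the linear model in Newton-Halve by a separable one. Call $M(z)=\nabla\varphi(z)+Wz$ *$m$-separable* if $\varphi$ is $m$-strongly convex with a $\rho$-Lipschitz Hessian and $W$ is a known skew-symmetric matrix. In the next two lemmas, evaluating $\nabla\varphi$ and $\nabla^2\varphi$ has cost $O(1)$. The first uses the averaging device of Chen et al. [2017], and the second uses recursive regularization [Allen-Zhu, 2018].

**Lemma 4.7** *Let $M$ be $m$-separable with zero $z^\circ$. Given $t$ and a point within distance $t$ of $z^\circ$, one can find a point within distance $t/64$ of $z^\circ$ at cost $O(1+(\rho t/m)^{2/7})$.*

*Proof.* Let $v_0=w_0$ be the given point, and set

$$
T=\lceil1+(\rho t/m)^{2/7}\rceil,\quad B_k=\frac{64^2k(k+1)(k+2)}{mT^3},\quad\beta_k=B_k-B_{k-1},\quad\theta_k=\frac{\beta_k}{B_k}=\frac3{k+2}.
$$

For $k=1,\dots,T$, the operator

$$
P_k(v)=\nabla\varphi\big((1-\theta_k)w_{k-1}+\theta_kv\big)+Wv+(v-v_{k-1})/\beta_k
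$$

is $(1/\beta_k,\rho\theta_k^2)$-regular. Run Algorithm 2 with Newton-Halve from $v_{k-1}$ to obtain $u_k$ with $\beta_k\|P_k(u_k)\|\le\frac18\|u_k-v_{k-1}\|$. Then set

$$
w_k=(1-\theta_k)w_{k-1}+\theta_ku_k,\qquad v_k=v_{k-1}-\beta_k(\nabla\varphi(w_k)+Wu_k)=u_k-\beta_kP_k(u_k).
$$

Let $E(w)=\varphi(w)-\varphi(z^\circ)+\langle Wz^\circ,w-z^\circ\rangle$. Since $Wz^\circ=-\nabla\varphi(z^\circ)$, we have $E(w)\ge\frac m2\|w-z^\circ\|^2$. Convexity of $E$ and skew-symmetry of $W$ give

$$
\begin{aligned}
B_kE(w_k)-B_{k-1}E(w_{k-1})&\le\beta_k\langle\nabla E(w_k),u_k-z^\circ\rangle=\langle v_{k-1}-v_k,u_k-z^\circ\rangle\\
&\le\tfrac12\|v_{k-1}-z^\circ\|^2-\tfrac12\|v_k-z^\circ\|^2-\tfrac14\|u_k-v_{k-1}\|^2 .
\end{aligned}
$$

Summing yields $\|w_T-z^\circ\|\le t/64$ and $\sum_k\|u_k-v_{k-1}\|^2\le2t^2$.

By Lemmas 2.6(d), 4.3 and 4.4, iteration $k$ costs $O(1+\rho\theta_k^2\beta_k\|u_k-v_{k-1}\|)$. Since $\theta_k^2\beta_k=O(1/(mT^3))$, the total is $O(T+\rho t/(mT^{5/2}))=O(T)$. □

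**Lemma 4.8** *Let $M$ be $m$-separable and $g=\|M(z)\|$. One can find $z'$ with $\|M(z')\|\le g/8$ at cost $O(1+(\rho g/m^2)^{2/7})$.*

*Proof.* Put $M_0=M$, $c_0=z$, $m_j=2^jm$ and $t_j=64^{-j}g/m$. For $j\ge1$, apply Lemma 4.7 to $M_{j-1}$ from $c_{j-1}$, obtaining $c_j$ within $t_j$ of the zero $z_{j-1}^\circ$ of $M_{j-1}$. Then set $M_j=M_{j-1}+m_{j-1}(\cdot-c_j)$, which is $m_j$-separable. By Lemma 2.6(c), its zero $z_j^\circ$ is within $t_j$ of both $c_j$ and $z_{j-1}^\circ$, so the recursion is valid.

Stop at the first $l\ge1$ with $\rho t_l\le m_l$, and take a full Newton step on $M_l$ from $c_l$ to $z'$. Lemma 2.6(b) gives $\|z'-z_l^\circ\|\le t_l/2$ and $\|M_l(z')\|\le\frac98m_lt_l$. Consequently $\|z'-c_j\|\le3t_j$ for $1\le j\le l$. As $m_jt_j=32^{-j}g$,

$$
\|M(z')\|\le\tfrac98m_lt_l+3\sum_{j=1}^lm_{j-1}t_j\le g/8 .
$$

The ratios $\rho t_j/m_j$ decrease geometrically and exceed $1$ for $1\le j<l$. The costs therefore sum to the stated bound. □

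**Proof of Theorem 4.6.** We first build a halving routine for operators $H=F+mI+\text{const}$, which is the form of every operator arising in Section 4.1. At a point $z$, put

$$
C=\nabla_{xy}^2f(z),\qquad W=\begin{pmatrix}0&C\\-C^\top&0\end{pmatrix},
$$

$$
M(z')=H(z)+\begin{pmatrix}\nabla_xf(x',y)-\nabla_xf(z)\\-\nabla_yf(x,y')+\nabla_yf(z)\end{pmatrix}+(W+mI)(z'-z).
$$

This operator is $m$-separable, and evaluating it takes two oracle calls. Integrating the mixed Hessian block gives $\|H(z')-M(z')\|\le\gamma\|z'-z\|^2$.

Fix $\tau=1/\max\{1,4\gamma\kappa\}$, using the initial residual $g$. Suppose the current residual is $g'\le g$. Apply Lemma 4.8 to $M-(1-\tau)H(z)$, whose residual at $z$ is $\tau g'$. The output satisfies $\|z'-z\|\le9\tau g'/(8m)$, and so

$$
\|H(z')\|\le\Big(1-\tau+\frac\tau8+\frac{81}{64}\tau^2\gamma\kappa\Big)g'\le\Big(1-\frac\tau2\Big)g'.
$$

Thus $\lceil2/\tau\rceil$ such steps halve the residual, at cost

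$$
O\big(\tau^{-1}(1+(\rho\tau\kappa)^{2/7})\big)=O\big(1+(\rho\kappa)^{2/7}+\rho^{2/7}\gamma^{5/7}\kappa\big).
$$

Use this routine inside Fast-Halve, with $T=\lceil\max\{1,(\gamma\kappa)^{2/5}\}\rceil$. Write $\kappa'=\kappa/T^{5/2}$, so that $\gamma\kappa'\le1$, and put $\bar\rho=\rho^{5/7}\gamma^{2/7}$. By Lemma 4.4, Eq. (4.3) and Jensen's inequality, one call of Fast-Halve costs

$$
O\Big(T\big(1+(\rho\kappa')^{2/7}+\rho^{2/7}\gamma^{5/7}\kappa'\big)\Big)=O\big(T+(T\rho\kappa)^{2/7}\big)=O\big(1+(\rho\kappa)^{2/7}+(\bar\rho\kappa)^{2/5}\big).
$$

By Lemma 4.4, iteration $k$ of Algorithm 1 costs $O(1+(\rho r_k/\mu)^{2/7}+(\bar\rho r_k/\mu)^{2/5})$. Eq. (3.1) bounds the total by

$$
O\big(K+(\rho R^3/\epsilon)^{2/7}+(\bar\rho R^3/(\epsilon K))^{2/5}\big).
$$

The result follows from Eq. (4.1) and $\bar\rho\le\rho$. □

## 5 Lower Bound

In this section, algorithms may query and output arbitrary points, and the oracle also returns $f(z)$. We take $z_0=0$ and allow the dimension to grow with the number of calls.

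**Theorem 5.1** *There is an absolute constant $c_0>0$ such that the following holds for all $T\ge1$, $\rho,\delta\ge0$ and $R_x\ge R_y>0$. All instances below satisfy Assumptions 2.1–2.3.*

*(a) For every randomized algorithm making at most $T$ calls, there is an instance with exact Hessians on which, with probability at least $3/4$,*

$$
\mathrm{GAP}(\hat z)\ge c_0\Big(\frac{\rho R_x^3}{T^{7/2}}+\frac{\rho R_x^2R_y}{T^{5/2}}\Big).
$$

*The first term alone is forced by an instance with $\nabla^2_{xy}f\equiv0$.*

*(b) For every deterministic algorithm making at most $T$ calls, there is a quadratic instance with a $\delta$-inexact oracle on which*

$$
\mathrm{GAP}(\hat z)\ge c_0\Big(\frac{\delta R_x^2}{T^2}+\frac{\delta R_xR_y}T\Big).
$$

**Remark 5.2** *Solving for $T$ shows that Theorem 4.1 is optimal up to an absolute constant among deterministic algorithms, and among randomized algorithms when $\delta=0$. Theorem 4.6 is optimal for $\gamma=0$ and for $\gamma=\rho$. We do not claim optimality for intermediate $\gamma$.*

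### 5.1 Hard instances

Chains whose links are exactly flat near the origin were used for saddle problems by Li et al. [2026]. Our chain differs in that each link acts on a *difference* of primal coordinates. This lets us scale the dual solution independently of the primal one.

We use four link functions $\ell(s,t)$. The *quadratic* links are $st$ and $s^2/2$. Their *gated* versions $b(s,t)$ and $h(s)$ are defined as follows. Let

$$
b_0(s,t)=\min_{|s'|\le2}\{(s-s')t+2|s-s'|\}.
$$

This function is convex in $s$, concave in $t$, and zero on $[-2,2]^2$. Moreover, $b_0(s,t)-st$ is $2$-Lipschitz in each variable. Let $b$ be the convolution of $b_0$ with a fixed smooth, even, product probability density supported in $[-1,1]^2$. This convolution leaves $st$ unchanged. Hence $b$ is convex-concave, vanishes on $[-1,1]^2$, has bounded second and third derivatives, and satisfies

$$
|\partial_sb-t|\le2,\qquad|\partial_tb-s|\le2 .
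$$

Let $h(0)=h'(0)=0$, where $h''$ is smooth, takes values in $[0,1]$, vanishes on $[-1,1]$ and equals $1$ outside $[-2,2]$. Then $|h'(s)-s|\le2$. We call $st$ and $b$ *coupled*, and the other two links *uncoupled*.

Let $n=2(T+1)$. Split each of $x$ and $y$ into $n$ blocks in $\mathbb R^N$, and choose unit vectors $u_j,v_j\in\mathbb R^N$. Put $\xi_j=\langle u_j,x^{(j)}\rangle$, $\eta_j=\langle v_j,y^{(j)}\rangle$ and $\xi_{n+1}=0$. Define

$$
f(x,y)=\Lambda(x,y)+Y\Big(\frac{\|x\|^2}{2n^2}-c\,\xi_1\Big)-\frac{\|y\|^2}{2Y},\qquad\Lambda=\sum_{j=1}^n\ell(\xi_j-\xi_{j+1},\eta_j).\tag{5.1}
$$

Here $Y\ge1$, with $Y=1$ for uncoupled links. The map $B:\xi\mapsto(\xi_j-\xi_{j+1})_{j\le n}$ has norm at most $2$. Thus the second and third derivatives of $\Lambda$ have norm $O(1)$, uniformly in $n$ and $N$.

### 5.2 Complexity analysis

**Lemma 5.3** *There is a choice of $c$, depending only on $n$, for which the unique saddle point of Eq. (5.1) satisfies $\|x^*\|\le57n^{3/2}$ and $\|y^*\|\le61Y\sqrt n$, with $y^*=0$ for uncoupled links. Moreover, if $|\xi_j|\le1$ for all $j>n/2$, then $\|x-x^*\|\ge n^{3/2}$.*

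*Proof.* The function is strongly convex-concave. The blocks of its saddle point are multiples of $u_j$ and $v_j$. For coupled links, the optimality conditions are

$$
B^\top(\eta+e)+Y\xi/n^2=Yc\,\mathbf e_1,\qquad\eta=Y(B\xi+e'),
$$

where $\mathbf e_1$ is the first basis vector and $\|e\|_\infty,\|e'\|_\infty\le2$. Hence, for all four links,

$$
(B^\top B+n^{-2}I)\xi^*=c\,\mathbf e_1-B^\top e'',\qquad\|e''\|_\infty\le4 .
$$

Define $\xi^\circ$ backwards by $\xi^\circ_{n+1}=0$, $\Delta_n=20$, $\xi_j^\circ=\xi_{j+1}^\circ+\Delta_j$ and $\Delta_{j-1}=\Delta_j+\xi_j^\circ/n^2$. Set $c=\Delta_1+\xi_1^\circ/n^2$. Then $\xi^\circ$ solves the last system with $e''=0$. Since $\xi_j^\circ\le n\Delta_j$, we have $20\le\Delta_j\le20(1+1/n)^n\le55$.

The singular value decomposition of $B$ gives

$$
\|\xi^*-\xi^\circ\|\le\tfrac n2\|e''\|\le2n^{3/2},\qquad\|B(\xi^*-\xi^\circ)\|\le\|e''\|\le4\sqrt n .
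$$

The bounds on $x^*$ and $y^*$ follow. Finally, $\xi_j^\circ\ge20(n+1-j)$, so the last $n/2$ coordinates of $\xi^\circ$ have norm at least $20(n^3/24)^{1/2}\ge4n^{3/2}$. Therefore $\|x-x^*\|\ge2n^{3/2}-\sqrt n\ge n^{3/2}$. □

**Proof of Theorem 5.1.** By strong convexity, $\|\hat x-x^*\|\ge n^{3/2}$ implies

$$
\mathrm{GAP}(\hat z)\ge Yn/2.\tag{5.2}
$$

We establish Eq. (5.2) for each type of link and then rescale. We assume that exactly $T$ calls are made, and regard the output as query number $T+1=n/2$.

*Quadratic links.* Let the oracle report the Hessian of $f-\Lambda$. Its error is at most $4$, and it does not depend on the vectors $u_j,v_j$. We use the resisting oracle of Nemirovski [1992] with $N=n$.

Fix $u_1$. After query $k$ is posed, choose $u_{k+1}$ and $v_k$ orthogonal to the corresponding blocks of all queries so far. After the last query, choose the remaining vectors in the same way. At query $k$ we then have $\xi_j=0$ for $j>k$ and $\eta_j=0$ for $j\ge k$. The value and gradient therefore depend only on vectors already chosen, so all answers agree with the final instance. Lemma 5.3 gives Eq. (5.2).

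*Gated links.* We first make distant queries uninformative. Let $L=200(n^{3/2}+Y\sqrt n)$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$. Replace $\Lambda$ in Eq. (5.1) by

$$
\chi(\|x\|^2/L^2)\,\chi(\|y\|^2/L^2)\,\Lambda(x,y)+\Gamma(x)-\Gamma(y),\qquad\Gamma(x)=C_1L^2\big(\|x\|/L-\tfrac12\big)_+^3 .
$$

For the uncoupled link, omit the cutoff in $y$ and the term $\Gamma(y)$, so that $\nabla^2_{xy}f\equiv0$.

Since $\Lambda$ and $\nabla\Lambda$ vanish at the origin, we have $|\Lambda|=O(L^2)$ and $\|\nabla\Lambda\|=O(L)$ on the support of the cutoffs. The product therefore has second and third derivatives of norm $O(1)$. It is convex in $x$ where $\|x\|<L$ and concave in $y$ where $\|y\|<L$. The function $\Gamma$ is convex with an $O(C_1)$-Lipschitz Hessian, and $\nabla^2\Gamma\succeq\frac34C_1I$ outside the ball of radius $L$.

For a large absolute constant $C_1$, the replacement is thus convex-concave with an $O(1)$-Lipschitz Hessian. It equals $\Lambda$ when $\|x\|,\|y\|\le L/2$, so the saddle point is unchanged.

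Draw all $u_j,v_j$ independently and uniformly from the unit sphere. Following the truncation argument of Carmon et al. [2020], consider an oracle that keeps only links $1,\dots,k$ when answering query $k$. Under this oracle, query $k$ is independent of $u_j,v_j$ for $j>k$.

Call query $k$ *bad* if $\|x\|\le2L$ and $|\xi_j|\ge\frac12$ for some $j>k$, or if the same holds for $y$ and $\eta_j$. Chebyshev's inequality bounds the probability of this event by $32L^2/N$. For $N\ge64nL^2$, no query is bad with probability at least $3/4$.

On this event, at each query either a cutoff or every omitted link vanishes in a neighborhood. The truncated and true transcripts therefore coincide. The output either has $\|\hat x\|>2L$ or satisfies the hypothesis of Lemma 5.3, and Eq. (5.2) holds in both cases. Averaging gives one fixed instance on which it holds with probability at least $3/4$.

*Rescaling.* Replace $f$ by $\alpha f(\cdot/s)$, with $s=R_x/(57n^{3/2})$. For coupled links take $Y=nR_y/(2R_x)$, provided that this is at least $1$. Lemma 5.3 then gives Assumption 2.1.

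For gated links, take $\alpha=c_1\rho s^3$ with a small absolute constant $c_1$. For quadratic links, take $\alpha=\delta s^2/4$. Assumptions 2.2 and 2.3 then hold. Up to absolute constants, the resulting gap $\alpha Yn/2$ is:

| Link | Uncoupled | Coupled |
|---|---|---|
| Gated | $\rho R_x^3/n^{7/2}$ | $\rho R_x^2R_y/n^{5/2}$ |
| Quadratic | $\delta R_x^2/n^2$ | $\delta R_xR_y/n$ |

If $nR_y/(2R_x)<1$, each coupled entry is at most twice the uncoupled entry in its row, so the uncoupled instance suffices. Otherwise, use the instance with the larger gap. Since $n\le4T$, both claims follow. □

## 6 Conclusions

We have characterized, up to absolute constants, the high-dimensional deterministic complexity of unconstrained convex-concave min-max optimization in terms of two known radii, the Hessian Lipschitz constant and the Hessian error. With exact Hessians, the complexity moves from the min-max rate $Q^{2/5}$ to the convex rate $Q^{2/7}$ as the radii separate. The convex rate is also attainable under bilinear coupling. Our results leave open the optimal dependence on an intermediate coupling constant $\gamma$, the necessity of the terms in $\delta$ for randomized algorithms, and adaptation to unknown radii.
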